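# The price of memory: Learning higher-order linear dynamical systems under adversarial corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary replaces an $\epsilon$-fraction of the states in one length-$T$ trajectory of a stable linear system of dimension $n$ and order $p$. We ask how large $\epsilon$ may be if the system is to be learned to constant accuracy in the Frobenius norm. Statistically, a constant fraction can be tolerated once $T\gtrsim n^2p$. For efficient algorithms we find a different answer. Let $T=n^q$, with $q$ a large constant and $n$ large compared with $p$. We give a polynomial-time estimator that tolerates $\epsilon=p^{-O(1/q)}$. We also prove that at $\epsilon=p^{-\Omega(1/q)}$, polynomials of degree $n^{\Omega(1/q)}$ cannot distinguish white noise from a corrupted system of constant norm. Within the low-degree framework, the tolerable fraction is therefore $p^{-\Theta(1/q)}$, and no polynomial sample size gives an efficient guarantee free of both $n$ and $p$.

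## 1 Introduction

For independent Gaussian data, robustness costs little. If an $\epsilon$-fraction of the samples is replaced, means and covariances can be estimated in polynomial time with error $\widetilde O(\epsilon)$ in every dimension [DKK+16]. In particular, efficient algorithms tolerate a constant fraction of outliers. We study whether this remains true for data with memory.

**Linear dynamical systems (LDS) with memory.** Consider the stationary solution of
$$x_t=\sum_{j=1}^pA^*_jx_{t-j}+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),\tag{1.1}$$
with unknown $A^*=[A_1^*\cdots A_p^*]$. Ruwanpathirana and Tyagi [RT26] recently studied the case $p=1$ with corrupted states. Their estimators use the fact that one bad state spoils only two regression equations. At order $p$ it spoils $p+1$ of them, so a fraction $1/(p+1)$ of outliers can spoil them all. Treating each lag separately does somewhat better, but $p$ errors of size $\epsilon$ still add up to $\epsilon\sqrt p$.

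**Our setting.** The adversary sees $(x_t)_{t=1}^T$ and replaces any $\epsilon T$ states. We want $\|\widehat A-A^*\|_F$ to be small, with no factor of $n$ or $p$.

### 1.1 Our contributions

1. In Section 2 we give a hierarchy of semidefinite estimators. For fixed $\ell$, level $\ell$ uses $(np)^{O(\ell)}$ samples, runs in polynomial time, and tolerates $\epsilon\asymp p^{-1/(2\ell-1)}$ in every dimension (Theorem 1).
2. In Section 3 we prove our main result, a lower bound of the same form. With $T\le n^q$, a fraction $\epsilon\asymp p^{-1/(26q)}$ of outliers hides a system of constant norm from all low-degree polynomials (Theorem 2).
3. In Section 4 we show that the obstruction is not statistical. An exponential-time estimator has corruption error $O(\epsilon\log(1/\epsilon))$ for all $n$ and $p$ (Theorem 3).

To our knowledge, this trade-off between memory, sample size and contamination is new.

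### 1.2 Related work

**Learning from corrupted states.** For $p=1$, $k$-sparse $A^*$ and obliviously placed outliers, [RT26] prove the rate $\sqrt{k/T}+\sqrt{n\epsilon}$ when $\epsilon\lesssim k^{-2}$, up to logarithms. They also propose relaxations of least-trimmed squares, without guarantees. For $n=1$, Bhatia et al. [BJKK16] tolerate a fraction $O(1/(p\log T))$ of oblivious additive outliers. Muler, Peña and Yohai [MPY09] limit the propagation of outliers in ARMA models of fixed order. Corrupted process noise [KL26] and corruption of whole independent trajectories [KM25] do not raise this propagation problem. It does arise under cellwise contamination of independent samples [LT18].

**Robust quadratic statistics.** Conditions on the row sums and small submatrices of a Gram matrix appear in robust mean testing [Nar22, CHL+23]. Spectral conditions appear for graphs with corrupted nodes [AJK+22]. In our problem the matrix depends on an unknown direction. We handle this by the sum-of-squares method of [HL18, KSS18], together with sos-convexity [HN10].

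**Computational lower bounds.** Hiding a moment-matched distribution in a random subspace is the approach of [DKS17]. Our low-degree calculation follows [KWB19, MW21], and correcting small moment errors by duality is standard [DK23]. The new step is to cancel *large* moment errors by changing few states (Lemmas 6 and 7).

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$ for the Euclidean, spectral, Frobenius and Schatten norms. For $x\in(\mathbb R^n)^m$, the projection $\Pi_S$ keeps the blocks indexed by $S$, and $x_S=\Pi_Sx$. The covariance of $m$ consecutive states of the system $A$ is $\Sigma_m(A)$.

For polynomials, $f\preccurlyeq g$ means that $g-f$ is a sum of squares (sos). A *pseudo-expectation* of degree $2d$ is a linear functional on polynomials of degree at most $2d$ that sends $1$ to $1$ and is nonnegative on squares. It *satisfies* $f=0$ if it vanishes on all multiples of $f$ in its domain.

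Constants $c,C$ may change between occurrences. They are absolute unless we say otherwise.

## 2 A robust estimator based on semidefinite trimming

**Assumption 1 (Adversary).** The observations $(\tilde x_t)_{t=1}^T$ differ from $(x_t)_{t=1}^T$ at no more than $s=\epsilon T$ times, where $s\ge1$ is a known integer. Locations and values may depend on the whole trajectory.

**Assumption 2 (Stability).** $A^*\in\mathcal A_\kappa$ for a known $\kappa$. This means that $\mathbf A(z)=I-\sum_jA^*_jz^j$ is invertible for $|z|\le1$, and that $\|\mathbf A(z)\|_2,\|\mathbf A(z)^{-1}\|_2\le\kappa$ for $|z|=1$.

Assumption 2 gives $\kappa^{-2}I\preceq\Sigma_m\preceq\kappa^2I$ for all $m$. For $p=1$ it holds with $\kappa=\sum_{i\ge0}\|(A^*)^i\|_2$, the stability parameter of [RT26].

Least-trimmed squares in [RT26] is a quadratic form in Boolean variables $z_t$ that mark the clean states. We retain a quadratic form at every order by working with autocovariances. A linear test of the autocovariances on a window has the form $\mathbf 1^\top Q\mathbf 1$, where $Q_{tu}$ involves only states $t$ and $u$. Outliers occupy a few rows and columns of $Q$. They matter little if the row sums and the spectrum of $Q$ are bounded. Our estimator looks for a repair of the data that certifies this for all tests at once.

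**The relaxation.** Divide the data by $\kappa$. Put $b=2p$ and $m=4p$, and cut the data into $N=\lfloor T/m\rfloor$ disjoint windows $\tilde x^{(i)}$ of length $m$.

Let $\tau_j=(1-|j|/b)_+$. We work with sequences $H=(H_j)_{|j|<b}$ of $n\times n$ matrices with $H_{-j}=H_j^\top$. Define
$$\|H\|^2=\sum_j\|H_j\|_F^2,\qquad \mathrm{Toep}(H)=(H_{t-u})_{t,u\le b},\qquad M(H)=(\sqrt{\tau_{t-u}}\,H_{t-u})_{t,u\le m}.$$
For a symmetric $nm\times nm$ matrix $Z$, let $Q(H,Z)$ be the symmetric $m\times m$ matrix with entries $\langle M(H)_{tu},Z_{tu}\rangle$. In its second argument, a sequence stands for the corresponding banded block Toeplitz matrix.

Fix $\ell\ge1$, a preliminary estimate $R^\circ$ of the autocovariances, and a radius $\delta_\circ$. With $g,\bar g$ independent standard Gaussian vectors in $\mathbb R^{nm}$, set
$$\Psi(Q)=\operatorname{Tr}Q^{2\ell}+\sum_t(Q\mathbf 1)_t^{2\ell},$$
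$$\Phi(H)=4^\ell\Big[\mathbb E\,\Psi\big(Q(H,g\bar g^\top+\bar gg^\top)\big)+m(1+\delta_\circ^{2\ell})\|H\|^{2\ell}\Big].$$
Thus $\Phi$ is an explicit polynomial in $H$. We seek pseudo-expectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_N$ of degree $4\ell+2$, in variables $\xi\in(\mathbb R^n)^m$ and $z\in\mathbb R^m$. Writing $\tilde{\mathbb E}$ for their average, we require:

- **(P1)** $\tilde{\mathbb E}_i$ satisfies $z_t^2=z_t$ and $z_t(\xi_t-\tilde x^{(i)}_t)=0$ for all $t$.
- **(P2)** $\tilde{\mathbb E}\sum_t(1-z_t)\le2\epsilon m$.
- **(P3)** $\tilde{\mathbb E}\,\Psi(Q(H,\xi\xi^\top-R^\circ))\preccurlyeq\Phi(H)$ as polynomials in $H$.
- **(P4)** $\|\mathrm{Toep}(\widehat R)\|_2\le2$, where $\widehat R_j=\frac1{m-|j|}\sum_{t-u=j}\tilde{\mathbb E}\,\xi_t\xi_u^\top$.

This is a semidefinite program of size $T(2np)^{O(\ell)}$. As is customary, we treat such programs as solved exactly. Let
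$$\bar\epsilon=\ell\epsilon\,(p/\epsilon)^{1/(2\ell)}.$$
For $B=[B_1\cdots B_p]$, let $L_B$ map $(x_1,\dots,x_b)$ to $(x_t-\sum_jB_jx_{t-j})_{p<t\le b}$.

> **Algorithm 1.**
> 1. Set $R^\circ=0$ and $\delta_\circ=\sqrt n$.
> 2. Repeat $\lceil\log_2(n/\epsilon)\rceil$ times: solve (P1)–(P4), then set $R^\circ\leftarrow\widehat R$ and $\delta_\circ\leftarrow\delta_\circ/2+C_1\sqrt{\bar\epsilon}$.
> 3. Let $\widehat\Sigma$ be the Frobenius projection of $\kappa^2\,\mathrm{Toep}(R^\circ)$ onto $\{\Sigma\succeq\kappa^{-2}I\}$.
> 4. Return $\widehat A=\arg\min_B\operatorname{Tr}(L_B\widehat\Sigma L_B^\top)$.

**Theorem 1.** *There are constants $c,C,C_1$ such that the following holds under Assumptions 1 and 2. Let $\gamma\in(0,1)$, $\bar\epsilon\le c$ and $T\ge(2\ell np)^{C\ell}/(\gamma\epsilon^2)$. With probability at least $1-\gamma$, all programs in Algorithm 1 are feasible and every possible output satisfies*
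$$\|\widehat A-A^*\|_F\le C\kappa^5\sqrt{\ell\epsilon\,(p/\epsilon)^{1/(2\ell)}}.$$

For fixed $\ell$ and $\kappa$, any prescribed constant accuracy is reached at $\epsilon\asymp p^{-1/(2\ell-1)}$, in time polynomial in $T$. Level $\ell=2$ already passes the threshold $p^{-1/2}$. Level $\ell\asymp\log p$ tolerates $\epsilon\asymp1/\log p$ with quasi-polynomial $T$.

The proof is in Appendix B and has three steps.

1. The clean windows are feasible, by Jensen's inequality in the sos order (Lemmas 2 and 3).
2. The noncommutative Khintchine inequality bounds $\Phi$ in the direction of the estimation error, without a factor of $n$ (Lemma 4).
3. This bound controls the rows and columns on which the repaired and clean windows differ (Lemma 5).

The factor $p^{1/(2\ell)}$ comes from using a trace of order $2\ell$ to bound a top eigenvalue. We show next that a loss of this kind is inherent.

## 3 A low-degree lower bound

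Let $\mathbb Q$ be the law of $T$ independent $\mathcal N(0,I_n)$ vectors. This is the clean trajectory of $A^*=0$.

**Theorem 2.** *For every integer $q\ge1$ there is $C_q$ such that the following holds. Let $\epsilon\in(0,1)$ and*
$$p\ge C_q\,\epsilon^{-26q},\qquad n\ge p^{40},\qquad T\ge n.$$
*There is a random $A^*\in\mathcal A_2$ with $\|A^*\|_F\ge1/12$, and a random sequence $\tilde x$ coupled with its trajectory $x$, such that:*

*(a) With probability at least $0.99$, $\tilde x$ and $x$ differ at no more than $\epsilon T$ times.*

*(b) Given $A^*$, all joint moments of $\tilde x$ of order at most $4q$ equal those of $\mathbb Q$.*

*(c) If $T\le n^q$, every polynomial $P$ of degree at most $\frac12n^{1/(50q)}$ satisfies*
$$|\mathbb E P(\tilde x)-\mathbb E_{\mathbb Q}P|\le2n^{-1/8}\sqrt{\operatorname{Var}_{\mathbb Q}P}.$$

An estimator with error at most $1/25$ would distinguish $\tilde x$ from $\mathbb Q$ by thresholding $\|\widehat A\|_F$. Part (c) says that low-degree polynomials cannot do so even weakly.

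Now fix a large $q$ and let $T=n^q$, with $p$ large and $n\ge p^{40}$. Theorem 1 with $\ell\asymp q$ succeeds for $\epsilon\le p^{-C/q}$. Theorem 2 applies for $\epsilon\ge p^{-c/q}$. The two exponents agree up to an absolute factor.

**Remark 1.** Theorem 2 is unconditional as a statement about polynomials. Extending it to all efficient algorithms relies on the low-degree heuristic [KWB19], which has known exceptions [JV26].

**Remark 2.** The constants in the two exponents do not match. We also leave open whether the square root in Theorem 1 can be removed, and whether Theorem 2 holds for obliviously placed outliers.

The proof is in Appendix C. Its steps are as follows.

1. On a hidden $p$-dimensional subspace, the state is white noise plus a slowly varying signal $w_t$ of norm about one.
2. The adversary multiplies $w_t$ by independent centered factors, most of which equal $1$. This removes the autocorrelation but creates large higher cumulants.
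3. On a window of length $m\asymp p/\epsilon^2$, these cumulants have Frobenius norm bounded independently of $p$. Their matrix flattenings have spectral norm $O_{q,\epsilon}(p^{-1/2})$ (Lemma 7).
4. Such cumulants can be cancelled by a polynomial perturbation whose norm over the whole window is $O_{q,\epsilon}(1)$ (Lemma 6). A coupling realizes it by replacing only $O_{q,\epsilon}(\sqrt m)$ states.
5. Moment matching on a random subspace gives the low-degree bound (Lemma 8).

## 4 Robust learning without computational constraints

**Theorem 3.** *Under Assumptions 1 and 2, let $A^*$ have at most $k$ nonzero entries, where $1\le k\le n^2p$. There are $c,C$ depending only on $\kappa$ such that, if $\epsilon\le c$ and $T\ge2p$, then for each $\gamma\in(0,1)$ some estimator satisfies*
$$\|\widehat A-A^*\|_F\le C\left(\sqrt{\frac{k\log(en^2p/k)+\log(1/\gamma)}T}+\epsilon\log\frac e\epsilon\right)$$
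*with probability at least $1-\gamma$.*

Take $k=n^2p$ and $\kappa=2$. For a small constant $\epsilon$, the instances of Theorem 2 can then be learned from $O(n^2p)$ samples. Low-degree polynomials need more than $n^q$ samples, where $q\to\infty$ as $p\to\infty$.

The proof is in Appendix D. It compares two systems through the trimmed distance from the data to their typical trajectories. The comparisons are then combined in a Le Cam–Birgé tournament [Bir06].

## A Technical tools

**Gaussian concentration [BLM13].** Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I$. If $\mathbb P(x\in\mathcal K)\ge1/2$, then $\mathbb P(\operatorname{dist}(x,\mathcal K)>\sigma u)\le e^{-u^2/2}$. Poincaré's inequality states that $\operatorname{Var}f(x)\le\sigma^2\,\mathbb E\|\nabla f(x)\|^2$.

**Hypercontractivity [Jan97].** A polynomial $P$ of degree at most $d$ in Gaussian variables, possibly vector-valued, satisfies $\|P\|_{L^r}\le r^{d/2}\|P\|_{L^2}$ for $r\ge2$. By Hölder's inequality, $\|P\|_{L^2}\le4^d\|P\|_{L^1}$.

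**Noncommutative Khintchine inequality [Buc01].** A matrix $Z$ with centered jointly Gaussian entries satisfies
$$\big(\mathbb E\|Z\|_{S_{2\ell}}^{2\ell}\big)^{1/(2\ell)}\le C\sqrt\ell\Big(\|(\mathbb EZZ^\top)^{1/2}\|_{S_{2\ell}}+\|(\mathbb EZ^\top Z)^{1/2}\|_{S_{2\ell}}\Big).$$

**Hermite polynomials [Jan97].** Define the polynomials $\mathrm{He}_\nu$ and the symmetric tensors $\mathrm{He}^{(j)}$ by
$$e^{\langle\theta,y\rangle-\|\theta\|^2/2}=\sum_\nu \mathrm{He}_\nu(y)\frac{\theta^\nu}{\nu!}=\sum_j\frac{\langle \mathrm{He}^{(j)}(y),\theta^{\otimes j}\rangle}{j!}.$$
The $\mathrm{He}_\nu/\sqrt{\nu!}$ are orthonormal for the standard Gaussian law. For random $y$, write the termwise expectation of this series as $h_y(\theta)=\sum_j\langle h_{y,j},\theta^{\otimes j}\rangle$, with $h_{y,j}$ symmetric. Then
$$j!\,\|h_{y,j}\|_F^2=\sum_{|\nu|=j}\frac{(\mathbb E\,\mathrm{He}_\nu(y))^2}{\nu!}.$$
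For standard Gaussian $g$ and $\deg P\le D$, Cauchy–Schwarz gives
$$|\mathbb EP(y)-\mathbb EP(g)|^2\le\operatorname{Var}P(g)\sum_{j=1}^Dj!\,\|h_{y,j}\|_F^2.\tag{A.1}$$

Wick's formula expresses $\mathbb E\prod_a\langle F_a,\mathrm{He}^{(j_a)}(g)\rangle$ as a sum of contractions of the $F_a$. The sum runs over perfect matchings of their indices with no pair inside one tensor.

Mehler's formula states that, for $y\in\mathbb R^d$ and $0<u<1$,
$$\sum_\nu u^{|\nu|}\frac{\mathrm{He}_\nu(y)^2}{\nu!}=(1-u^2)^{-d/2}e^{u\|y\|^2/(1+u)}.\tag{A.2}$$

**Sums of squares.** Nonnegative univariate polynomials and nonnegative binary forms are sos. The sos polynomials of bounded degree form a closed convex cone, so expectations preserve $\preccurlyeq$. Viewing a tensor $F$ of order $2\ell$ as a quadratic form in $H^{\otimes\ell}$ shows that
$$\langle F,H^{\otimes2\ell}\rangle\preccurlyeq\|F\|_F\|H\|^{2\ell}.\tag{A.3}$$

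The next lemma converts covariance error into parameter error.

**Lemma 1.** *Let $A\in\mathcal A_\kappa$, $b\ge2p$ and $\widehat\Sigma\succeq\kappa^{-2}I$. The minimizer $\widehat A$ of $\operatorname{Tr}(L_B\widehat\Sigma L_B^\top)$ satisfies*
$$\|\widehat A-A\|_F\le\kappa^3\sqrt{2/b}\;\|\widehat\Sigma-\Sigma_b(A)\|_F.$$
*In particular, $\widehat\Sigma=\Sigma_b(A')$ with $A'\in\mathcal A_\kappa$ gives $\widehat A=A'$.*

*Proof.* Put $E=L_{\widehat A}-L_A$, so that $\|E\|_F^2=(b-p)\|\widehat A-A\|_F^2$. Optimality gives $\operatorname{Tr}(E\widehat\Sigma L_{\widehat A}^\top)=0$. Innovations are independent of the past, so $\operatorname{Tr}(E\Sigma_b(A)L_A^\top)=0$. Since $\|L_A\|_2\le\kappa$,
$$\kappa^{-2}\|E\|_F^2\le\operatorname{Tr}(E\widehat\Sigma E^\top)=\operatorname{Tr}\big(E(\Sigma_b(A)-\widehat\Sigma)L_A^\top\big)\le\kappa\|E\|_F\|\widehat\Sigma-\Sigma_b(A)\|_F.\qquad\square$$

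## B Proof of Theorem 1

All states here are divided by $\kappa$. The clean windows $x^{(i)}$ therefore have covariance $\Sigma\preceq I$, with blocks $R_{t-u}$. Let $\bar\Sigma=\frac1N\sum_ix^{(i)}x^{(i)\top}$. For a sequence $D$, write
$$|D|_\tau^2=\sum_j\tau_j\|D_j\|_F^2=\|\mathrm{Toep}(D)\|_F^2/b.$$
Let $\mathcal E$ be the event that every empirical moment of the $x^{(i)}$ of order at most $4\ell$ is within $\epsilon(2\ell np)^{-C_0\ell}$ of its mean, where $C_0$ is a large constant.

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-\gamma$.

**Lemma 3.** *On $\mathcal E$, if $|R^\circ-R|_\tau\le\delta_\circ$, then evaluation at $\xi=x^{(i)}$ and $z=z^{(i)}$ satisfies (P1)–(P4). Here $z^{(i)}$ indicates the uncorrupted states of window $i$.*

**Lemma 4.** *If $\|H\|=\delta$ and $\|M(H)\|_2\le3$, then $\Phi(H)\le mK^{2\ell}$, where $K=C\ell(1+\delta+\delta_\circ\delta)$.*

**Lemma 5.** *Let $Q$ be a symmetric $m\times m$ matrix of polynomials of degree at most two, and let $v_1,\dots,v_m$ be affine polynomials. For $\lambda>0$, every pseudo-expectation of degree $4\ell+2$ that satisfies $v_t^2=v_t$ obeys*
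$$\big|\tilde{\mathbb E}(2v^\top Q\mathbf 1-v^\top Qv)\big|\le3\lambda\,\tilde{\mathbb E}\sum_tv_t+2m\lambda^{1-2\ell}\,\tilde{\mathbb E}\,\Psi(Q).$$

**One round.** Work on $\mathcal E$, assume $|R^\circ-R|_\tau\le\delta_\circ$, and take any feasible solution. Put
$$D=\widehat R-R,\qquad\delta=|D|_\tau,\qquad H_j=\sqrt{\tau_j}\,D_j,\qquad M=M(H).$$
Then $\|H\|=\delta$. The matrix $M$ is a section of the block Toeplitz operator with symbol
$$\sum_j\tau_jD_je^{-\mathrm ij\omega}=(e_\omega\otimes I)^*\,\mathrm{Toep}(D)\,(e_\omega\otimes I),\qquad e_\omega=b^{-1/2}(e^{\mathrm it\omega})_{t\le b}.$$
Hence (P4) gives $\|M\|_2\le3$. Moreover,
$$\langle M,\tilde{\mathbb E}\xi\xi^\top-\Sigma\rangle=\sum_j(m-|j|)\tau_j\|D_j\|_F^2\ge\frac{m\delta^2}2,\qquad|\langle M,\bar\Sigma-\Sigma\rangle|\le\epsilon m\delta.\tag{B.1}$$

In window $i$, let $v_t=1-z_t^{(i)}z_t$. Then $v_t^2=v_t$ under (P1). The windows cover at least $T/2$ states, so at most a fraction $2\epsilon$ of their states is corrupted. With (P2), this gives $\tilde{\mathbb E}\sum_tv_t\le4\epsilon m$.

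Let $Q'=Q(H,\xi\xi^\top-R^\circ)$ and $Q=Q(H,x^{(i)}x^{(i)\top}-R^\circ)$. By (P1), $(\mathbf 1-v)^\top(Q'-Q)(\mathbf 1-v)$ has pseudo-expectation zero. Therefore
$$\langle M,\tilde{\mathbb E}\xi\xi^\top-\bar\Sigma\rangle=\tilde{\mathbb E}(2v^\top Q'\mathbf 1-v^\top Q'v)-\tilde{\mathbb E}(2v^\top Q\mathbf 1-v^\top Qv).$$
By (P3) and Lemmas 3 and 4, both $\tilde{\mathbb E}\Psi(Q')$ and $\tilde{\mathbb E}\Psi(Q)$ are at most $mK^{2\ell}$. Apply Lemma 5 in each window with $\lambda=K(m/\epsilon)^{1/(2\ell)}$. The right side is then at most $28\epsilon m\lambda$. With (B.1), we obtain
$$\delta^2\le C\bar\epsilon\,(1+\delta+\delta_\circ\delta).$$
For $\bar\epsilon\le c$, this implies $\delta\le C_1\sqrt{\bar\epsilon}+\delta_\circ/2$.

**The final bound.** Initially $|R|_\tau\le\sqrt n$. By induction, $|R^\circ-R|_\tau\le\delta_\circ$ holds in every round, and every program is feasible. At the end, $\delta_\circ\le2C_1\sqrt{\bar\epsilon}+\epsilon$. The projection in step 3 does not increase the distance to $\Sigma_b(A^*)$, so Lemma 1 completes the proof. $\square$

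### B.1 Proof of Lemma 2

Let $f$ be a monomial of degree at most $4\ell$. The windows are disjoint, and the whole trajectory has covariance at most $I$. Poincaré's inequality therefore gives
$$\operatorname{Var}\Big(\frac1N\sum_if(x^{(i)})\Big)\le\frac{\mathbb E\|\nabla f(x^{(1)})\|^2}N\le\frac{(C\ell)^{4\ell}}N.$$
Apply Chebyshev's inequality and a union bound over at most $(nm+1)^{4\ell}$ monomials. $\square$

### B.2 Proof of Lemma 3

Constraints (P1) and (P2) are immediate, and (P4) follows from $\mathcal E$.

For (P3), we first show that $\Psi(Q+E)-\Psi(Q)-\langle\nabla\Psi(Q),E\rangle$ is sos in the symmetric matrices $Q,E$. Each row-sum term contributes a nonnegative binary form. The second derivative of the trace term in direction $E$ is
$$2\ell\,\big\langle E,\varphi(Q\otimes I,I\otimes Q)E\big\rangle,\qquad\varphi(u,v)=\frac{u^{2\ell-1}-v^{2\ell-1}}{u-v}.$$
Here $\varphi$ is a nonnegative binary form evaluated at commuting symmetric operators. The second derivative is thus sos, and Taylor's formula with integral remainder proves the claim.

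Write $\Psi[Z]=\Psi(Q(H,Z))$, a polynomial in $H$. Taking expectations in the claim gives
$$\mathbb E[Z'\mid Z]=0\quad\Longrightarrow\quad\mathbb E\Psi[Z]\preccurlyeq\mathbb E\Psi[Z+Z'].\tag{B.2}$$
Applying (B.2) to a two-point distribution and using homogeneity also gives
$$\Psi[Z_1+Z_2]\preccurlyeq4^\ell\big(\Psi[Z_1]+\Psi[Z_2]\big).\tag{B.3}$$

Let $x,\bar x\sim\mathcal N(0,\Sigma)$ be independent. Then $y=(x+\bar x)/\sqrt2$ and $\bar y=(x-\bar x)/\sqrt2$ are independent with the same law, and $xx^\top-\bar x\bar x^\top=y\bar y^\top+\bar yy^\top$. Adding independent $\mathcal N(0,I-\Sigma)$ vectors to $y$ and $\bar y$ makes them standard. Two uses of (B.2) yield
$$\mathbb E\Psi[xx^\top-\Sigma]\preccurlyeq\mathbb E\Psi[y\bar y^\top+\bar yy^\top]\preccurlyeq\mathbb E\Psi[g\bar g^\top+\bar gg^\top].$$

Next consider $\frac1N\sum_i\Psi[x^{(i)}x^{(i)\top}-\Sigma]-\mathbb E\Psi[xx^\top-\Sigma]$. It is a sum of $(2np)^{O(\ell)}$ monomials in $H$, each multiplied by a moment error and a number in $[-1,1]$. On $\mathcal E$, (A.3) shows that it is $\preccurlyeq m\|H\|^{2\ell}$.

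Finally, $Q(H,\Sigma-R^\circ)$ is Toeplitz, with entries $u_j=\langle H_j,\sqrt{\tau_j}(R_j-R_j^\circ)\rangle$. Expanding gives
$$\Psi[\Sigma-R^\circ]=\sum c_{j_1\dots j_{2\ell}}\,u_{j_1}\cdots u_{j_{2\ell}},\qquad0\le c_{j_1\dots j_{2\ell}}\le2m.$$
Its coefficient tensor has Frobenius norm at most $2m\delta_\circ^{2\ell}$. Hence it is $\preccurlyeq2m\delta_\circ^{2\ell}\|H\|^{2\ell}$.

The two-point argument in fact gives (B.3) with the constant $4^\ell/2$. Applying this form with $Z_1=x^{(i)}x^{(i)\top}-\Sigma$ and $Z_2=\Sigma-R^\circ$, and inserting the three bounds, proves (P3). $\square$

### B.3 Proof of Lemma 4

Every block row of $M=M(H)$ has Frobenius norm at most $\delta$. So
$$\|M\|_{S_{2\ell}}^{2\ell}\le3^{2\ell-2}m\delta^2\le m(3+\delta)^{2\ell}.$$
Let $X,\bar X\in\mathbb R^{nm\times m}$ be block diagonal, with blocks $g_t$ and $\bar g_t$. Then $Q(H,g\bar g^\top+\bar gg^\top)=Y+Y^\top$, where $Y=X^\top W$ and $W=M\bar X$.

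Given $W$, we have $\mathbb EY^\top Y=W^\top W$ and $\mathbb EYY^\top=\operatorname{diag}(\|\Pi_tW\|_F^2)$. Hypercontractivity bounds the $L^{2\ell}$ norm of $\|\Pi_tW\|_F$ by $\sqrt{2\ell}\,\delta$. Also $\mathbb EWW^\top=M^2$, and $\mathbb EW^\top W$ is diagonal with entries at most $\delta^2$. Two uses of the Khintchine inequality give
$$\mathbb E\|Y\|_{S_{2\ell}}^{2\ell}\le m\big(C\ell(1+\delta)\big)^{2\ell}.$$
Each row sum of $Y+Y^\top$ is a quadratic polynomial with $L^2$ norm at most $2\delta$. Its $L^{2\ell}$ norm is therefore at most $4\ell\delta$. Substitute these bounds into $\Phi$. $\square$

### B.4 Proof of Lemma 5

The polynomials $\pi_\pm(u)=\lambda+\lambda^{1-2\ell}u^{2\ell}\pm u$ are nonnegative, hence sos. So are $v^\top\pi_\pm(Q)v$ and $v_t^2\pi_\pm((Q\mathbf 1)_t)$. This gives
$$|\tilde{\mathbb E}\,v^\top Qv|\le\lambda\,\tilde{\mathbb E}\sum_tv_t+\lambda^{1-2\ell}\,\tilde{\mathbb E}\|Q^\ell v\|^2,$$
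$$|\tilde{\mathbb E}\,v^\top Q\mathbf 1|\le\lambda\,\tilde{\mathbb E}\sum_tv_t+\lambda^{1-2\ell}\,\tilde{\mathbb E}\sum_tv_t^2(Q\mathbf 1)_t^{2\ell}.$$
By Lagrange's identity, $\|Q^\ell v\|^2\preccurlyeq\|v\|^2\operatorname{Tr}Q^{2\ell}$. Under the constraints, $1-v_t^2=(1-v_t)^2$. We may therefore replace each $v_t^2$ by $1$ in these upper bounds, which proves the lemma. $\square$

## C Proof of Theorem 2

Put $r=4q$ and $\alpha=c\epsilon$, with $c$ small, and let $m=\lceil p/\alpha^2\rceil$. For any prescribed $C_r$, a suitable choice of $C_q$ ensures
$$p\ge C_r\,\alpha^{-6r-2}.\tag{C.1}$$
In particular, $m\le2p^2\le T$.

The *cumulant tensors* of a centered random vector $K$ are the symmetric tensors $f_j$ in the formal series $\log\mathbb Ee^{\langle\theta,K\rangle}=\sum_{j\ge2}\langle f_j,\theta^{\otimes j}\rangle$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups.

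**Lemma 6.** *There is $C_r\ge1$ with the following property. Let $K\in\mathbb R^d$ be centered, with finite moments, and independent of $g\sim\mathcal N(0,I_d)$. Suppose that for $2\le j\le r$ we have $\|f_j\|_F\le B_F$, and that all flattenings of $f_j$ have spectral norm at most $B_2$. Suppose also that $B_F\ge1$ and $C_rB_FB_2\le\alpha$.*

*Then there are a polynomial map $V$ of degree less than $r$, with $\mathbb E\|V(g)\|^2\le C_rB_F^2$, and a random vector $y^\circ$, with density at most $2$ relative to $\mathcal N(0,I_d)$, such that*
$$(1-\alpha)\operatorname{Law}(g+V(g)+K)+\alpha\operatorname{Law}(y^\circ)$$
*has standard Gaussian moments up to order $r$.*

**Lemma 7.** *Let $W\in\mathbb R^{m\times p}$ have independent centered Gaussian columns, with entry variances at most $2/p$. Let $\sigma_1,\dots,\sigma_m$ be independent, centered, bounded by $1/\alpha$, and independent of $W$. Then the cumulant tensors of $K=\operatorname{diag}(\sigma)W$ satisfy the norm bounds of Lemma 6 with*
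$$B_F=C_r\alpha^{-3r/2},\qquad B_2=C_r\alpha^{-3r/2}p^{-1/2}.$$

**Lemma 8.** *Let $Z\in\mathbb R^{m\times p}$ have standard Gaussian moments up to order $r$, and suppose $\mathbb E\|Z\|_F^{2i}\le(Cmp(2i)^r)^i$ for all $i\ge1$. Stack independent copies of $Z$ and call the rows $Z_t$. Let $U\in\mathbb R^{n\times p}$ be an independent uniform orthonormal frame, and let $G_t$ be independent $\mathcal N(0,I_n)$ vectors. Then*
$$\tilde x_t=UZ_t+(I-UU^\top)G_t,\qquad t\le T,$$
*satisfies parts (b) and (c) of Theorem 2.*

**The system.** Integrals below are averages over the unit circle. Let
$$\phi(z)=\frac1{p+1}\sum_{j=0}^pz^j,\qquad F=|\phi|^2.$$
Then $0\le F\le1$ and $\int F=1/(p+1)$. By the Fejér–Riesz theorem,
$$1-F/2=c_p|a|^2$$
for a constant $c_p>0$ and a real polynomial $a(z)=1-\sum_{j=1}^pa_jz^j$ with no zeros in the closed unit disc. Jensen's formula gives $\log c_p=\int\log(1-F/2)$, so $1-1/p\le c_p\le1$. In particular, $1/2\le|a|^2\le2$.

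Draw a uniform orthonormal frame $U\in\mathbb R^{n\times p}$ and set
$$A_j^*=a_jUU^\top.$$
Then $A^*\in\mathcal A_2$. At frequencies $|\omega|\le1/p$ we have $F\ge\cos^2(1/2)$, and hence $|a|\le5/6$ when $p\ge10$. Thus
$$\|A^*\|_F^2=p\int|1-a|^2\ge\frac1{36\pi}>\frac1{144}.$$

The part of $x$ orthogonal to $U$ is independent white noise, and we leave it unchanged. The coordinates of $U^\top x$ are independent, with spectral density
$$|a|^{-2}=c_p+\frac{c_pF}{2-F}.$$
We may therefore write
$$U^\top x_t=\frac{g'_t+\mu_t}{\sqrt2},\qquad\mu_t=\sqrt{2c_p-1}\,g_t+w_t,\qquad w_t=\sum_{u\in\mathbb Z}\beta_{t-u}e_u.$$
Here $g',g,e$ are independent standard white noises in $\mathbb R^p$, and $\beta$ is the real filter with transform $\hat\beta=\sqrt{2c_p}\,\phi/\sqrt{2-F}$.

We have $|\hat\beta|^2\le2F$. Differentiating in $\omega$ gives $|\hat\beta'|\le C|\phi'|$. By Parseval's identity and Cauchy–Schwarz,
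$$\sum_j\beta_j^2\le2/p,\qquad\sum_jj^2\beta_j^2\le Cp,\qquad\sum_j|j|\beta_j^2\le C.\tag{C.2}$$

**The corrupted sequence.** Partition time into windows of length $m$. On a window $I$, regard each process as an $m\times p$ matrix, and put
$$W_t=\sum_{u\in I}\beta_{t-u}e_u.$$
Draw independent factors $\sigma_t$, equal to $1$ with probability $1-\alpha$ and to $-(1-\alpha)/\alpha$ otherwise. Let $K=\operatorname{diag}(\sigma)W$.

By Lemma 7 and (C.1), Lemma 6 applies and gives $\mathbb E\|V(g)\|_F^2\le p$. Let $y=g+V(g)+K$, except that with probability $\alpha$ we replace the whole window by an independent copy of $y^\circ$. The windows of $y$ are i.i.d. and have standard Gaussian moments up to order $r$.

Condition on all variables other than $g'$. Independently for each $t$, couple $g'_t$ with a standard Gaussian vector $g''_t$ so as to maximize the probability that $g'_t+\mu_t=g''_t+y_t$. Equality fails with probability
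$$d_{\mathrm{TV}}\big(\mathcal N(\mu_t,I),\mathcal N(y_t,I)\big)\le\min\{1,\|\mu_t-y_t\|\}.$$
The conditional law of $g''$ is always that of white noise, so $g''$ is independent of $y$. Set
$$Z_t=\frac{g''_t+y_t}{\sqrt2},\qquad\tilde x_t=UZ_t+(I-UU^\top)x_t.$$

The windows of $Z$ are i.i.d. and have standard Gaussian moments up to order $r$. The moment bound required by Lemma 8 follows from hypercontractivity, applied to $g$, $g''$, $V(g)$ and $W$. For $K$, use $\|K\|_F\le\|W\|_F/\alpha$ and $\alpha^{-2}\le p$. For $y^\circ$, use its density bound. This proves (b) and (c).

**The number of corruptions.** On one window, (C.2) gives
$$\mathbb E\|w-W\|_F^2=p\sum_j\min\{|j|,m\}\beta_j^2\le Cp.$$
Since $1-\sqrt{2c_p-1}\le2/p$, it follows that
$$\mathbb E\|\mu-(g+V(g)+W)\|_F^2\le C(p+m/p)\le C\alpha^2m.$$
Rows with $\sigma_t\ne1$, and replacement of the whole window, each account for $\alpha m$ states in expectation. By Cauchy–Schwarz, the other rows contribute at most $\sqrt m\cdot C\alpha\sqrt m$ expected disagreements.

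The expected total is thus at most $C\alpha(T+m)$, which is at most $\epsilon T/100$ for small $c$. Markov's inequality proves (a). $\square$

### C.1 Proof of Lemma 6

Define
$$V(g)=-\sum_{j=2}^rf_j\big[\mathrm{He}^{(j-1)}(g)\big],$$
where the bracket contracts $j-1$ indices. Orthogonality gives $\mathbb E\|V(g)\|^2=\sum_j(j-1)!\,\|f_j\|_F^2\le C_rB_F^2$.

Let $y=g+V(g)+K$. For every polynomial $P$, we have $\mathbb E[e^{\langle\theta,g\rangle-\|\theta\|^2/2}P(g)]=\mathbb EP(g+\theta)$. Hence, as formal power series,
$$h_y(\theta)=\mathbb Ee^{\langle\theta,K\rangle}\cdot\mathbb Ee^{\langle\theta,V(g+\theta)\rangle}.$$
The binomial formula for Hermite polynomials gives
$$\langle\theta,V(g+\theta)\rangle=-\sum_{j=2}^r\langle f_j,\theta^{\otimes j}\rangle-\zeta,\qquad\zeta=\sum_{j=2}^r\sum_{i=1}^{j-1}\binom{j-1}i\big\langle f_j,\theta^{\otimes(j-i)}\otimes\mathrm{He}^{(i)}(g)\big\rangle.$$
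The first sum cancels the cumulants of $K$ through order $r$. Also $\mathbb E\zeta=0$, and $\zeta$ has no constant term in $\theta$. Up to degree $r$, therefore,
$$h_y=1+\sum_{i=2}^r\frac{(-1)^i}{i!}\,\mathbb E\zeta^i.$$

By Wick's formula, the sum on the right is a combination of at most $C_r$ diagrams, with coefficients bounded by $C_r$. A diagram consists of copies of the $f_j$, with contractions only between different copies. Each copy has at least one contracted index and at least one free index carrying $\theta$.

Consider a connected component of a diagram. It has at least two tensors. Add them one at a time, so that each new tensor is joined to an earlier one. The first has Frobenius norm at most $B_F$. Each later tensor acts as a linear map from the indices it shares with earlier tensors to its remaining indices. Both groups are nonempty, so this map is a flattening. It multiplies the Frobenius norm by at most $B_2\le1$.

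Every component thus has a coefficient tensor of norm at most $B_FB_2\le1$, and so does the whole diagram. Symmetrization does not increase this norm. We conclude that
$$\|h_{y,j}\|_F\le C_rB_FB_2\qquad(1\le j\le r).$$

Let $\Lambda(P)=\mathbb EP(g)-\mathbb EP(y)$ for $\deg P\le r$. By (A.1) and hypercontractivity,
$$|\Lambda(P)|\le C_rB_FB_2\,\mathbb E|P(g)|\le\alpha\,\mathbb E|P(g)|.$$
The Hahn–Banach theorem gives a function $\psi$ with $|\psi|\le\alpha$ and $\Lambda(P)=\mathbb E[\psi(g)P(g)]$. Since $\Lambda(1)=0$, the function $1+\frac{1-\alpha}\alpha\psi$ is a probability density relative to $\mathcal N(0,I_d)$, bounded by $2$. Let $y^\circ$ have this density. Then $(1-\alpha)\mathbb EP(y)+\alpha\,\mathbb EP(y^\circ)=\mathbb EP(g)$. $\square$

### C.2 Proof of Lemma 7

An entry of $j!f_j$ is the joint cumulant of $K_{t_1i_1},\dots,K_{t_ji_j}$. By the moment–cumulant formula, its absolute value is at most
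$$E_j=C_r\alpha^{-j}p^{-j/2}.$$
Associate with it the bipartite multigraph with edges $(t_l,i_l)$. The cumulant vanishes in two cases.

- **The graph is disconnected.** Different components involve disjoint sets of factors $\sigma_t$ and of columns of $W$, so they are independent.
- **Some vertex has degree one.** Every moment containing the incident edge then has an independent centered factor.

A nonzero entry therefore has a connected graph with at most $j/2$ vertices on each side.

Split $f_j$ into at most $C_r$ pieces, according to the pattern of equalities among the $t_l$ and among the $i_l$. Each piece has at most $(mp)^{j/2}$ nonzero entries. Since $m\le2p/\alpha^2$, its Frobenius norm is at most
$$E_j(mp)^{j/4}\le C_r\alpha^{-3j/2}.$$

A flattening divides the edges into two nonempty groups. Let $N_1$ and $N_2$ count the labelings of the vertices touched only by the first group and only by the second group, respectively. Each row of the flattened piece has at most $N_2$ nonzero entries, and each column has at most $N_1$. Its spectral norm is thus at most $E_j\sqrt{N_1N_2}$.

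By connectedness, some vertex is touched by both groups. That vertex has at least $p$ possible labels, so $N_1N_2\le(mp)^{j/2}/p$. This gives the extra factor $p^{-1/2}$. $\square$

### C.3 Proof of Lemma 8

Part (b) follows from the independence of the copies.

For (c), extend the sequence to $N=\lceil T/m\rceil\le n^q$ full windows, and let $\mathbf Z$ denote all their rows. Put $D=\lfloor\frac12n^{1/(50q)}\rfloor$. Given $U$, the series $h_{\tilde x}$ is $h_{\mathbf Z}$ evaluated at $(U^\top\theta_t)_t$. With $U'$ an independent copy of $U$, this gives
$$\|h_{\tilde x,j}\|_F^2=\mathbb E\big\langle h_{\mathbf Z,j},(I\otimes U^\top U')^{\otimes j}h_{\mathbf Z,j}\big\rangle\le\mathbb E\|U^\top U'\|_2^j\;\|h_{\mathbf Z,j}\|_F^2.$$
Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$. Hence, for $j\le D$,
$$\mathbb E\|U^\top U'\|_2^j\le\varrho^j,\qquad\varrho=Cp\sqrt{D/n}.$$
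Let $\chi_i=\sum_{|\nu|=i}(\mathbb E\,\mathrm{He}_\nu(Z))^2/\nu!$, which vanishes for $1\le i\le r$. Independence of the windows gives
$$1+\sum_{j=1}^Dj!\,\|h_{\tilde x,j}\|_F^2\le\Big(1+\sum_{i=r+1}^D\varrho^i\chi_i\Big)^N.\tag{C.3}$$

Use (A.2) with $d=mp$ and $u=(mp+\|Z\|_F^2)^{-1}$. Its right side is then at most $e$. By Jensen's inequality, for $1\le i\le D$,
$$\chi_i\le e\,\mathbb E(mp+\|Z\|_F^2)^i\le\big(Cmp(2D)^r\big)^i.$$
We have $mp\le2p^3$, $p^4\le n^{1/10}$ and $(2D)^{r+1}\le n^{1/10}$. It follows that
$$\varrho^i\chi_i\le(Cn^{-3/10})^i\le n^{-i/4}.$$
Since $r=4q$, the right side of (C.3) is at most $\exp(2n^{-1/4})\le1+4n^{-1/4}$. Now apply (A.1). $\square$

## D Proof of Theorem 3

Constants in this appendix depend only on $\kappa$. Put $\rho^2=s\log(e/\epsilon)$, and note that $\rho^2\le T$. Fix distinct $A,A'\in\mathcal A_\kappa$, and write
$$\delta=\|A-A'\|_F,\qquad\Sigma=\Sigma_T(A),\qquad\Sigma'=\Sigma_T(A'),\qquad M=(\Sigma'-\Sigma)/\delta.$$
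Then
$$\langle M,\Sigma'-\Sigma\rangle\ge c\delta T,\qquad\max_t\|\Pi_tM\|_F\le C.\tag{D.1}$$
The first inequality follows from Lemma 1 with $b=T$. For the second, the spectral densities of the two systems differ by at most $2\kappa^3\|\mathbf A(z)-\mathbf A'(z)\|_F$ in Frobenius norm, and Parseval's identity applies.

Let $\mathcal G(\Sigma)$ be the set of $x\in(\mathbb R^n)^T$ that satisfy the following for every $S$ of size $2s$.

1. $|x^\top Mx-\operatorname{Tr}(M\Sigma)|\le C\sqrt T$ and $\|Mx\|\le C\sqrt T$.
2. $|x_S^\top Mx-\operatorname{Tr}(\Pi_SM\Sigma)|\le C\rho^2$ and $\|(Mx)_S\|\le C\rho$.
3. Some $g$ supported on $S$ has $\|x_S-g\|\le C\rho$, $\|Mg\|\le C\rho$ and $|g^\top Mg-\operatorname{Tr}(\Pi_SM\Pi_S\Sigma)|\le C\rho^2$.

Define $\mathcal G(\Sigma')$ in the same way, with the same $M$. Condition 3 says that the states on an adaptively chosen set are close to states that are typical for a fixed set. It removes any need to bound $\|M\|_2$.

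**Lemma 9.** *The sets $\mathcal G(\Sigma)$ and $\mathcal G(\Sigma')$ have probability at least $1/2$ under $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, respectively.*

**Lemma 10.** *There is $c_2>0$ such that the following holds when $\epsilon\le c$ and $\delta\ge C(T^{-1/2}+\epsilon\log(e/\epsilon))$. For all $x\in\mathcal G(\Sigma)$, $x'\in\mathcal G(\Sigma')$ and $|S|\le2s$,*
$$\|(x-x')_{S^c}\|>2c_2\delta\sqrt T.$$

**A test between two systems.** Let $\delta$ be as in Lemma 10. Declare $A$ the winner if $\|(\tilde x-x)_{S^c}\|\le c_2\delta\sqrt T$ for some $x\in\mathcal G(\Sigma)$ and some $|S|\le s$. Otherwise declare $A'$ the winner.

If the clean trajectory lies within $c_2\delta\sqrt T$ of $\mathcal G(\Sigma)$, then $A$ wins under every corruption. If it lies within this distance of $\mathcal G(\Sigma')$, then $A'$ wins by Lemma 10.

Suppose $\|A^*-A\|_F\le c_3\delta$, with $c_3$ small. Drive both systems by the same innovations. The difference of their trajectories is Gaussian, with covariance at most $4\kappa^2I$ and expected squared norm at most $\kappa^4c_3^2\delta^2T$. By Gaussian concentration and Lemma 9, $A$ wins except with probability $2e^{-c\delta^2T}$. The same statement holds for $A'$.

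**The tournament.** Let $\delta_*$ be a large constant times the expression in parentheses in Theorem 3. Take a maximal $\delta_*$-separated subset of the $k$-sparse elements of $\mathcal A_\kappa$. Run one test for each pair at distance at least $\delta_*/c_3$. Output an unbeaten point if there is one, and an arbitrary point otherwise.

Let $A^\circ$ be a net point within $\delta_*$ of $A^*$. Counting supports and comparing volumes shows that, for $u\ge1$, at most $(5uen^2p/k)^k$ net points lie within $2u\delta_*$ of $A^\circ$. The probability that $A^\circ$ loses a test is therefore at most
$$\sum_{u=2^i/c_3,\ i\ge0}2\,(5uen^2p/k)^k\,e^{-cu^2\delta_*^2T}\le\gamma.$$
Two unbeaten points cannot have been tested against each other. Hence $\|\widehat A-A^*\|_F\le\delta_*/c_3+\delta_*$ with probability at least $1-\gamma$. $\square$

### D.1 Proof of Lemma 9

Since $\|M\|_F^2\le CT$, condition 1 holds with probability $0.9$ by Chebyshev's and Markov's inequalities.

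For condition 2, put
$$Y_t=|x^\top\Pi_tMx-\operatorname{Tr}(\Pi_tM\Sigma)|+\|\Pi_tMx\|^2.$$
By (D.1) and hypercontractivity, $\mathbb P(Y_t>u)\le Ce^{-cu}$. With $u=C\log(e/\epsilon)$, we get $\mathbb E\sum_t(Y_t-u)_+\le s$. For every $S$ of size $2s$,
$$\sum_{t\in S}Y_t\le2su+\sum_t(Y_t-u)_+.$$
Condition 2 therefore holds for all $S$ with probability $0.9$.

For condition 3, fix $S$. Since $\|M\Pi_S\|_F^2\le Cs$, the set
$$\mathcal K_S=\big\{y:\ \|My_S\|^2\le Cs,\ \ |y_S^\top My_S-\operatorname{Tr}(\Pi_SM\Pi_S\Sigma)|\le Cs\big\}$$
has probability at least $1/2$. There are at most $e^{2\rho^2}$ choices of $S$. By Gaussian concentration and a union bound, with probability $0.9$ the vector $x$ lies within $C\rho$ of every $\mathcal K_S$. Take $g=y_S$ for a nearest point $y\in\mathcal K_S$.

The proof for $\Sigma'$ is identical. $\square$

### D.2 Proof of Lemma 10

Enlarging $S$ only decreases the left side, so assume $|S|=2s$. Let $g,g'$ be given by condition 3, and put $y=x-g$ and $y'=x'-g'$. Then
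$$x^\top Mx=y^\top My+2g^\top Mx-g^\top Mg,\qquad g^\top Mx=x_S^\top Mx-(x_S-g)^\top(Mx)_S.$$
Conditions 2 and 3 give
$$x^\top Mx=y^\top My+2\operatorname{Tr}(\Pi_SM\Sigma)-\operatorname{Tr}(\Pi_SM\Pi_S\Sigma)+O(\rho^2).$$
The same identity holds with primes. By (D.1), the trace terms for $\Sigma$ and $\Sigma'$ differ by $O(s\delta)$.

Next, $y'^\top My'-y^\top My=(y'-y)^\top M(y+y')$. On $S$, both $y'-y$ and $M(y+y')$ have norm $O(\rho)$. Off $S$, the first vector equals $x'-x$, and the second has norm $O(\sqrt T)$.

Combining these estimates with condition 1 and (D.1),
$$c\delta T\le C\Big(\sqrt T+\rho^2+s\delta+\sqrt T\,\|(x-x')_{S^c}\|\Big).$$
Under the hypotheses, the first three terms on the right total at most $c\delta T/2$. The claim follows. $\square$
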